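# Eliminating $k$-Induction, Interpolation and Other Linear Rules from Polynomial Barrier Certificates for Stochastic Systems on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what can be gained by replacing a stochastic barrier certificate with several functions tied together by linear inequalities. We consider every proof rule that consists of finitely many non-strict linear inequalities among functions and their multi-step expectations, and whose safety bound remains valid for stopped processes. This class contains $k$-inductive certificates, interpolation-inspired certificates and their combinations. We assume polynomial dynamics, a compact region that can be left only through the unsafe set, and an initial set with nonempty interior. We prove that any infinite-horizon bound obtained from such a rule with polynomials is also obtained, up to an arbitrarily small error, from one classical polynomial barrier certificate. No stability, robustness or noise-density assumption is needed. The conversion preserves sum-of-squares (SOS) proofs in Archimedean quadratic modules, but the degree may have to grow exponentially in the bit size of the data. Linearity is essential: we give a convex rule with two $2\times2$ matrix inequalities that certifies a safety probability close to one for a system on which no such linear rule certifies anything with polynomials.

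## 1. Introduction

A classical barrier certificate for a stochastic system is a nonnegative supermartingale that is small on the initial states and at least one on the unsafe states [2]. It is usually sought among polynomials, by SOS programming. Because this search often fails, several weaker sets of conditions have been proposed. These include $k$-inductive certificates [3] and, in continuous time, vector-valued ones [4].

Oumer, Murali and Zamani [1] introduced interpolation-inspired barrier certificates (IBCs) for stochastic systems and combined them with $k$-induction ($k$-IBCs). They count exponentially many possible combinations, and leave open which of them give better guarantees or simpler templates. Behind this lies a more basic question. Do such rules enlarge the set of facts that polynomials can prove, or do they only lower the degree of the proofs?

The difficulty is that the supermartingale inequality usually cannot be strict. If the safe states carry an invariant probability measure, the expected decrease of any certificate integrates to zero against it. One therefore cannot build a continuous certificate and then apply the Weierstrass theorem. Nor can one apply Putinar's theorem to obtain an SOS proof.

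We answer the question for all linear rules at once. We do not use the form of a rule or the argument by which it was justified, only the fact that it is sound.

**Contributions.** The results concern polynomial systems on a compact region that can be left only through the unsafe set, with an initial set that has interior (Assumption 1). A rule is called sound if its bound is valid for stopped processes (Definition 4).

1. A polynomial certificate for any sound linear rule can be replaced by one classical polynomial certificate, with arbitrarily small loss in the bound (Theorem 1).
2. The replacement preserves SOS proofs. On a forward invariant state set with Archimedean descriptions, none of the SOS programs of [1] improves on the limiting value of the classical one (Corollary 1).
3. The statement is false for convex rules. We give a rule based on matrix inequalities that goes beyond all sound linear rules (Theorems 2 and 3).
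4. Two affine functions can do the work of a polynomial of exponential degree. Neither compactness nor the interior condition can be dropped (Section 5).

**Related works.** Converse theorems for infinite-horizon stochastic safety produce certificates that need not be continuous [5, 6]. The closest polynomial converse we know is due to Xue [7]. It concerns reach-avoid properties, assumes uniformly absolutely continuous transitions, and makes all inequalities strict before approximating. The link between barrier certificates and the Bellman operator is developed in [8].

Particular multi-function conditions have been reduced to a single function before. Summing iterates removes multi-step Lyapunov conditions [9]. Minima and maxima turn a path-complete Lyapunov function into a common one, which is in general not polynomial [10]. For switched systems, [11, 12] characterize the valid graph-based rules by building a counterexample system from an invalid rule. Our Lemma 5 is in the same spirit.

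Two further ingredients are borrowed. Smoothing a maximum by an $L^p$ norm is standard in Lyapunov theory [13]. The splitting in Lemma 6 adapts the value-loss argument of turnpike theory [14].

**Organization.** Section 2 fixes the setting. Section 3 defines linear rules and proves the elimination theorem. Section 4 treats SOS synthesis and the rule with matrix inequalities. Section 5 contains case studies.

## 2. Preliminaries

We write $\operatorname{cone}\mathcal A$ for the set of nonnegative linear combinations of $\mathcal A$, and $1_A$ for the indicator of a set $A$. A polyhedron is given by finitely many affine inequalities $\lambda\ge0$, called its defining inequalities.

### 2.1. Stochastic Dynamical System

We consider a system
$$x(t+1)=f(x(t),w(t))$$
on a forward invariant Borel set $\Omega\subseteq\mathbb R^n$. The map $f$ is measurable, and the $w(t)$ are i.i.d. with values in $\mathcal W$. A region $X\subseteq\Omega$ contains disjoint sets $X_0$ and $X_u$ of initial and unsafe states. We put
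$$X_s=X\setminus X_u,\qquad Pg(x)=\mathbb E[g(f(x,w))],\qquad \Delta g=g-Pg,$$
and let $\tau$ be the first time at which $x(t)\in X_u$. A *failure bound* is an upper bound on $\mathbb P\{\tau<\infty\}$ for all starting points in $X_0$.

**Assumption 1.**

1. The maps $f(\cdot,w)$ are polynomial, of degree bounded independently of $w$.
2. The sets $X$, $X_0$ and $X_u$ are compact, and $X_0$ has nonempty interior in $\mathbb R^n$.
3. We have $f(X_s\times\mathcal W)\subseteq X$.

Item 3 holds if $X$ is forward invariant, which is the convention of [1]. The coefficients of $f(\cdot,w)$ are bounded by items 2 and 3, so $P$ maps polynomials to polynomials. Untruncated Gaussian noise, as in the numerical examples of [1], is not covered. We use the norm $\|g\|=\max_X|g|$ on polynomials.

### 2.2. Barrier Certificates

**Definition 1 (Classical certificate).** A function $W$ is a classical barrier certificate with bound $\gamma$ if
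$$W\ge1_{X_u}\ \text{on }X,\qquad W\le\gamma\ \text{on }X_0,\qquad \Delta W\ge0\ \text{on }X_s .$$

In that case $\gamma$ is a failure bound [2].

An IBC [1] consists of nonnegative functions $B_0,\dots,B_\ell$ that are at least one on $X_u$. It requires $B_0\le\gamma_0$ on $X_0$ and, for some constants $\alpha_i>0$,
$$PB_{i+1}\le\alpha_iB_i\quad(i<\ell),\qquad PB_\ell\le B_\ell\qquad\text{on }X_s .$$
For $\ell=1$ and $\alpha_0=1$, the failure bound of [1] is $2\gamma_0$. A $k$-IBC also uses inequalities of the forms $PB_i\le B_i+c$ and $P^mB_j\le\beta B_i$.

The next definition lets us treat pointwise inequalities and SOS proofs together.

**Definition 2 (Proof cone).** A convex cone $\mathcal M$ of polynomials is a proof cone if:

- its elements are nonnegative on $X_s$;
- it is closed under multiplication by squares of polynomials;
- it contains every polynomial that is strictly positive on $Y$, for some compact set $Y$ with $X_s\subseteq Y\subseteq X$ and $f(Y\times\mathcal W)\subseteq X$.

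The cone $\mathcal M_+$ of all polynomials that are nonnegative on $X_s$ is a proof cone, with $Y=\overline{X_s}$.

For a vector $\mathbf g$ of polynomials, let
$$\mathcal Q(\mathbf g)=\Big\{\sigma_0+\sum_i\sigma_ig_i:\ \sigma_i\text{ SOS}\Big\}.$$
This quadratic module is *Archimedean* if it contains $c-|x|^2$ for some $c$. Putinar's theorem [15] states that it then contains every polynomial that is strictly positive on $\{\mathbf g\ge0\}$. It is therefore a proof cone whenever $\{\mathbf g\ge0\}$ is an admissible set $Y$.

## 3. Linear Rules and Their Elimination

### 3.1. Linear Rules

**Definition 3 (Linear rule).** A linear rule consists of integers $N,k\ge1$, a number $\gamma$, a polyhedron $K\subseteq\mathbb R^N$, and polyhedra $K_0,K_u,K_s\subseteq(\mathbb R^N)^{k+1}$. A *certificate* for the rule is a map $B:\Omega\to\mathbb R^N$ such that, with $J=(B,PB,\dots,P^kB)$,
$$B(\Omega)\subseteq K,\qquad J(X_0)\subseteq K_0,\qquad J(X_u)\subseteq K_u,\qquad J(X_s)\subseteq K_s .$$

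The coefficients may have any signs, and equalities are allowed. The definition makes sense for any Markov process on a set $\Omega$ with distinguished subsets $X$, $X_0$ and $X_u$.

**Definition 4 (Soundness).** A linear rule is sound if the following holds for every finite Markov chain that has a certificate for it. From each state of $X_0$, the probability of reaching $X_u$ before leaving $X$ is at most $\gamma$.

Thus the process is stopped when it leaves the region where the conditions were checked. Only the range condition $B\in K$, typically nonnegativity, is required outside that region.

For the usual rules, stopping imposes nothing extra. Call a rule *monotone* if $K=\mathbb R^N_{\ge0}$, $0\in K_s$, and membership in $K_0$, $K_u$ and $K_s$ is preserved when entries of $PB,\dots,P^kB$ are decreased.

**Lemma 1.** A monotone rule is sound if its bound is valid for all finite Markov chains with $X=\Omega$.

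*Proof.* Given a chain with a certificate, replace $\Omega\setminus X$ by one absorbing safe state at which $B=0$, and add this state to $X$. At the old states of $X$ the values $P^jB$ can only decrease. At the new state, $J=0\in K_s$. So $B$ is a certificate for the new chain. Its failure probability equals the probability that the old chain reaches $X_u$ before leaving $X$. ∎

The classical rule, the $k$-inductive rules, IBCs and both versions of $k$-IBCs in [1] are monotone. So is any other combination of inequalities $P^mB_j\le\beta B_i+c$ with $c\ge0$, and so is a vector condition $PB\le AB$. Each is therefore sound, with any bound that is valid for it.

One remark on $k$-IBC v2 is needed. The induction in [1] gives the factor $\prod_{i=0}^{\ell-j-2}\alpha_i$ next to $\beta_j$, whereas the stated bound has upper limit $\ell-j-1$. We use the former.

We say that a polynomial certificate is *verified in* a proof cone $\mathcal M$ if:

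- $\lambda(J)\in\mathcal M$ for every defining inequality $\lambda$ of $K_s$;
- $\lambda(P^jB)\in\mathcal M$ for every defining inequality $\lambda$ of $K$ and all $0\le j\le k$.

Every polynomial certificate is verified in $\mathcal M_+$.

**Theorem 1 (Linear rules can be eliminated).** Let Assumption 1 hold. Suppose that the system has a polynomial certificate $B$ for a sound linear rule with bound $\gamma$. Then for every $\varepsilon>0$ there is a polynomial $W$ such that
$$W>1_{X_u}\ \text{on }X,\qquad W<\gamma+\varepsilon\ \text{on }X_0,\qquad \Delta W\ge0\ \text{on }X_s .$$
If $B$ is verified in a proof cone $\mathcal M$, then $W$ can be chosen with $\Delta W\in\mathcal M$.

The classical rule is itself linear and sound. Hence, over polynomials of unrestricted degree, the infimum of the bounds from all sound linear rules equals the infimum for the classical rule.

It suffices to prove the theorem for a general proof cone $\mathcal M$, which we now fix. Section 3.2 gives two ways to construct classical certificates. Section 3.3 turns soundness into time-varying certificates for each finite horizon. Section 3.4 averages these over time.

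### 3.2. Two Operations on Polynomial Barriers

Call a polynomial $W$ a *barrier* if $W\ge1_{X_u}$ on $X$ and $\Delta W\in\mathcal M$. Define
$$v(x)=\inf\{W(x):W\text{ is a barrier}\},\qquad x\in X .$$
The function $v$ is upper semicontinuous. The constant $1$ is a barrier, so $0\le v\le1$.

**Lemma 2.** Let $H(x,x')$ be a symmetric polynomial matrix that is positive definite on $X\times X$, and let $a(x,x')$ be a polynomial vector. Then the polynomial $x\mapsto\mathbb E[(a^\top Ha)(x,f(x,w))]$ belongs to $\mathcal M$.

*Proof.* First let $H$ be scalar. The polynomials $H_w=H(\cdot,f(\cdot,w))$ have bounded degree, and their values on $Y$ lie in a fixed compact subinterval of $(0,\infty)$. Since $Y$ has interior, they lie in a compact subset of the open set of polynomials of that degree that are strictly positive on $Y$.

Cover this compact set by finitely many simplices inside the open set. Barycentric coordinates give $H_w=\sum_i\lambda_i(w)\psi_i$, with $\psi_i\in\mathcal M$ and measurable $\lambda_i(w)\in[0,1]$. Each $\mathbb E[\lambda_i(w)\,a(x,f(x,w))^2]$ has a positive semidefinite Gram matrix and is therefore SOS. This proves the scalar case.

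In general, choose a basis of the symmetric matrices of the form $\{e_ie_i^\top\}$. Choose $\delta>0$ such that $H_\delta=H-\delta\sum_ie_ie_i^\top$ is positive definite on $X\times X$. Approximate $H_\delta^{1/2}$ uniformly by a polynomial matrix $R$. The coordinates $\phi_i$ of $H-R^\top R$ in the chosen basis are polynomials close to $\delta$, hence positive. Now apply the scalar case to each term of
$$a^\top Ha=|Ra|^2+\sum_i\phi_i\,(e_i^\top a)^2 .\qquad∎$$

The first operation merges a family of polynomials that is permuted by the dynamics.

**Lemma 3 (Merging).** Let $G$ be a compact metric space with a Borel probability measure $\nu$ of full support. Let $\theta:G\to G$ be continuous and preserve $\nu$. Let $\xi\mapsto F_\xi$ be a continuous map from $G$ to a finite-dimensional space of polynomials, with
$$F_\xi\ge1_{X_u}\ \text{on }X,\qquad F_\xi-PF_{\theta\xi}\in\mathcal M .$$
Then for every $\varepsilon>0$ there is a barrier $W$ with $W\le\min_\xi F_\xi+\varepsilon$ on $X$.

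*Proof.* Put $\eta=\varepsilon/3$, and choose $M>1$ with $F_\xi\le M-1$ on $X$ for all $\xi$. Define
$$y(x)(\xi)=M-F_\xi(x),\qquad \tilde y(x)=y(x)\circ\theta .$$
These are polynomial maps into a finite-dimensional subspace $\mathcal Y$ of $C(G)$. Both send $X$ into the convex set $\mathcal Y_1=\{y\in\mathcal Y:1\le y\le M\}$. By Dini's theorem there is an odd $p\ge3$ such that, for all $x\in X$,
$$\min_\xi F_\xi(x)\le M-\|y(x)\|_{L^p(\nu)}\le\min_\xi F_\xi(x)+\eta .$$

Next choose a univariate polynomial $\psi$ whose derivative is a square $\sigma^2$, and such that $\chi(r)=\psi(r^p)$ satisfies
$$\chi'>0,\qquad\chi''>0,\qquad|\chi(r)-r|<\eta\qquad\text{on }[1,M].$$
To find it, note that $\psi_0(s)=s^{1/p}+\frac{\eta}{2M^2}s^{2/p}$ satisfies these three inequalities. Approximate $\sqrt{\psi_0'}$ by a polynomial $\sigma$ in $C^1[1,M^p]$, and put $\psi(s)=\psi_0(1)+\int_1^s\sigma^2$.

The function $\Psi(y)=\psi(\int y^p\,d\nu)$ is a polynomial on $\mathcal Y$. For $y\in\mathcal Y_1$ and $r=\|y\|_{L^p(\nu)}$,
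$$D^2\Psi(y)[h,h]=\chi''(r)\,r^{2-2p}\Big(\int y^{p-1}h\Big)^2+(p-1)\chi'(r)\,r^{1-2p}\Big[\int y^p\int y^{p-2}h^2-\Big(\int y^{p-1}h\Big)^2\Big].$$
By Cauchy–Schwarz, the bracket is positive unless $h$ is a multiple of $y$, when it is zero. For a nonzero multiple of $y$, the first term is positive. So $D^2\Psi$ is positive definite on $\mathcal Y_1$.

Let $W(x)=M+\eta-\Psi(y(x))$. Then $\min_\xi F_\xi\le W\le\min_\xi F_\xi+\varepsilon$ on $X$, and it remains to show that $\Delta W\in\mathcal M$. Since $\theta$ preserves $\nu$, we have $\Psi(\tilde y)=\Psi(y)$. Put $a(x,x')=\tilde y(x')-y(x)$. With $x'=f(x,w)$, Taylor's formula gives
$$\Delta W(x)=\mathbb E\big[\Psi(\tilde y(x'))-\Psi(y(x))\big]=D\Psi(y(x))[\mathbb Ea]+\mathbb E[a^\top Ha],$$
where $H=\int_0^1(1-s)D^2\Psi(y(x)+sa)\,ds$. The second term is in $\mathcal M$ by Lemma 2. The first term equals
$$\int_G p\;\sigma\Big(\int y(x)^p\,d\nu\Big)^{2}\,(M-F_\xi)^{p-1}\,(F_\xi-PF_{\theta\xi})\;d\nu(\xi).$$
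Its integrand has bounded degree and lies in $\mathcal M$, because $p-1$ is even. The mean of a random vector with values in a finite-dimensional convex set lies in that set, closed or not. Hence the first term is in $\mathcal M$ too. ∎

Taking $G$ finite and $\theta$ the identity shows that a minimum of finitely many barriers can be approximated from above by barriers.

The second operation performs one step of dynamic programming while staying among polynomial barriers.

**Lemma 4 (Bellman step).** We have $v\le Pv$ on $X_s$.

*Proof.* Fix $x_*\in X_s$, a barrier $W$ and $\varepsilon>0$, and write $D=\Delta W$. Choose a continuous $\phi:X\to[0,1]$ with $\phi=1$ on $X_u$ and $\phi(x_*)=0$. Put $F=\max(PW+\varepsilon,\phi)$.

On the set $\{W\ge F\}$ we have $D\ge F-PW\ge\varepsilon$. Define
$$\omega_0=\frac1D\Big(1-\sqrt{(F-PW)/D}\Big)$$
on this set, and $\omega_0=0$ elsewhere. Then $\omega_0$ is continuous on $X$, and
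$$\omega_0\ge0,\qquad D\omega_0<1,\qquad PW+D(1-D\omega_0)^2=\min(W,F).$$

Choose a polynomial $\omega$, strictly positive on $X$, so close to $\omega_0$ that $D\omega<1$ on $X$ and
$$W'=PW+D(1-D\omega)^2=W-D^2\omega(2-D\omega)$$
is within $\varepsilon$ of $\min(W,F)$. The two expressions for $W'$ give
$$\Delta W'=D(1-D\omega)^2+P\big[D^2\omega(2-D\omega)\big].$$
The first term is in $\mathcal M$ because $D$ is, and the second by Lemma 2. Since $\min(W,F)\ge1_{X_u}$, the polynomial $W'+\varepsilon$ is a barrier. Its value at $x_*$ is at most $PW(x_*)+3\varepsilon$. Hence $v(x_*)\le PW(x_*)$ for every barrier $W$.

Let $W_1,W_2,\dots$ be a uniformly dense sequence of barriers. By Lemma 3,
$$v(x_*)\le P[\min(W_1,\dots,W_j)](x_*)\qquad\text{for all }j.$$
These minima decrease to $v$, and monotone convergence finishes the proof. ∎

### 3.3. From Soundness to Time-Varying Certificates

Choose a closed cube whose interior contains $P^jB(X)$ for all $0\le j\le k$, and let $Q$ be its intersection with $K$. Then $J(X)\subseteq Q^{k+1}$. Define the finite sets
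$$\mathcal G=\{1\}\cup\{\lambda(P^jB):\ 0\le j<k,\ \lambda\text{ a defining inequality of }Q\},$$
$$\mathcal L=\mathcal G\cup P\mathcal G\cup\{\lambda(J):\ \lambda\text{ a defining inequality of }K_s\}.$$
We have $\mathcal L\subseteq\mathcal M$, because $B$ is verified in $\mathcal M$ and the inequalities of the cube hold strictly on $X$. Let $\mathcal V=\operatorname{span}\mathcal L$.

**Lemma 5 (Duality).** For every $T\ge1$ there are $C_1,\dots,C_T\in\operatorname{cone}\mathcal G$ such that
$$C_t\ge1_{X_u}\ \text{on }X,\qquad C_t-PC_{t+1}\in\operatorname{cone}\mathcal L\quad(t<T),\qquad 0\le PC_1\le\gamma\ \text{on }X_0 .$$

*Proof.* For $z=(z_0,\dots,z_k)$, write $z^-=(z_0,\dots,z_{k-1})$ and $z^+=(z_1,\dots,z_k)$. Consider the polytopes
$$Z_e=Q^{k+1},\qquad Z_s=K_s\cap Z_e,\qquad Z_u=K_u\cap Z_e,\qquad Z_0=K_0\cap Z_s .$$
For a polytope $Z$, let $\hat Z$ be the polyhedral cone consisting of $0$ and all $(\mu,\mu z)$ with $\mu>0$ and $z\in Z$. We call $\mu$ the mass and $z$ the label. The maps $z\mapsto z^\pm$ extend linearly to these cones, keeping the mass coordinate.

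Consider the linear program that maximizes $\sum_{t=1}^T\operatorname{mass}(u_t)$ over
$$s_0\in\{1\}\times Z_0,\qquad s_t\in\hat Z_s\ \ (1\le t<T),\qquad s_T=0,\qquad u_t\in\hat Z_u,\qquad e_t\in\hat Z_e,$$
subject to
$$s_{t-1}^+=(s_t+u_t+e_t)^-\qquad(1\le t\le T).\tag{1}$$
It is feasible: take $s_0=(1,J(x_0))$ with $x_0\in X_0$, and put all the mass into $e_1$.

We claim that its value is at most $\gamma$. Given a feasible point, build a finite Markov chain as follows.

- Create one state for each nonzero variable. At a state with label $z$, set $B=z_0$.
- From $s_{t-1}$, move to $s_t$, $u_t$ or $e_t$, with probabilities proportional to their masses.
- From a state $u_t$ or $e_t$ with label $z$, move deterministically through $k$ new states with $B$-values $z_1,\dots,z_k$. Make the last one absorbing.

At $u_t$ and $e_t$, the value of $J$ is the label. By (1) and backward induction on $t$, the same holds at $s_t$. Let the region of this chain consist of the states $s_t$ and $u_t$, with $s_0$ initial and the $u_t$ unsafe. Then the chain has a certificate for the rule. It reaches an unsafe state before leaving the region with probability $\sum_t\operatorname{mass}(u_t)$. Soundness proves the claim.

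By linear programming duality there are linear forms $\pi_t$ such that
$$\sum_{t=1}^T\operatorname{mass}(u_t)+\sum_{t=1}^T\pi_t\big(s_{t-1}^+-(s_t+u_t+e_t)^-\big)\le\gamma$$
for all values of the variables, without imposing (1). Every variable except $s_0$ ranges over a cone. Regarding $\pi_t$ as an affine function at mass one, we obtain
$$\pi_t\ge0\ \text{on }Q^k,\qquad \pi_t(z^-)\ge1\ \text{on }Z_u,$$
$$\pi_t(z^-)\ge\pi_{t+1}(z^+)\ \text{on }Z_s\quad(t<T),\qquad \pi_1(z^+)\le\gamma\ \text{on }Z_0 .$$

Return to the given system and put $C_t=\pi_t(J^-)$, so that $PC_t=\pi_t(J^+)$. By Farkas' lemma, an affine function that is nonnegative on a nonempty polyhedron is a nonnegative combination of $1$ and the defining inequalities. Applied to $Q^k$ and $Z_s$, this gives the two cone memberships. The pointwise inequalities follow by substituting $z=J(x)$. ∎

Nothing so far bounds the coefficients of $C_t$ as $t$ and $T$ grow. We show that they can be unbounded only along the subspace
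$$\mathcal D=\{e\in\mathcal V:\ \Delta U+e\in\mathcal M\text{ and }\Delta U-e\in\mathcal M\text{ for some polynomial }U\}.$$
This is the step that needs the rule to have finitely many linear inequalities.

**Lemma 6 (Splitting).** There is a constant $c$, independent of $T$, such that the polynomials of Lemma 5 split as
$$C_t=q_t+h_t,\qquad C_t-PC_{t+1}=r_t+d_t,$$
with $q_t,h_t\in\operatorname{cone}\mathcal G$, $r_t\in\mathcal V$, and
$$\|PC_1\|\le c,\qquad\|q_t\|\le c,\qquad\sum_{t<T}\|r_t\|\le c,\qquad h_t,d_t\in\mathcal M\cap\mathcal D,\qquad Ph_t\in\mathcal D .$$

*Proof.* The polynomial $PC_1$ lies in $\mathcal V$ and is bounded by $\gamma$ on $X_0$. Since $X_0$ has interior, $\|PC_1\|$ is bounded independently of $T$.

Let $\mathcal B=\mathcal V\cap\Delta(\mathbb R[x])$, and let $l\in\mathcal L\setminus\mathcal D$. Then $-l\notin\operatorname{cone}\mathcal L+\mathcal B$. Otherwise $\Delta U-l\in\mathcal M$ for some $U$, hence also $\Delta U+l\in\mathcal M$, and $l$ would lie in $\mathcal D$.

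The cone $\operatorname{cone}\mathcal L+\mathcal B$ is polyhedral, so it can be strictly separated from $-l$. Summing the separating functionals over $l$, after scaling, gives a linear functional $\Lambda$ on $\mathcal V$ with
$$\Lambda=0\ \text{on }\mathcal B,\qquad\Lambda\ge0\ \text{on }\mathcal L,\qquad\Lambda\ge1\ \text{on }\mathcal L\setminus\mathcal D .$$
In particular $\Lambda(PC_t)=\Lambda(C_t)$. Therefore
$$\Lambda(C_t)+\sum_{i<t}\Lambda(C_i-PC_{i+1})=\Lambda(PC_1).$$
All terms on the left are nonnegative, and the right side is bounded.

Write $C_t$ as a nonnegative combination of $\mathcal G$. Let $h_t$ collect the generators that lie in $\mathcal D$, and let $q_t$ collect the others. Split $C_t-PC_{t+1}$ over $\mathcal L$ into $d_t$ and $r_t$ in the same way. The coefficients of $q_t$ sum to at most $\Lambda(C_t)$, and those of $r_t$ to at most $\Lambda(C_t-PC_{t+1})$. This gives the bounds.

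Finally, choose $U$ with $\Delta U-h_t\in\mathcal M$. Then
$$\Delta(U-h_t)-Ph_t=\Delta U-h_t\in\mathcal M .$$
Since also $Ph_t\in\operatorname{cone}\mathcal L\subseteq\mathcal M$, it follows that $Ph_t\in\mathcal D$. ∎

### 3.4. Proof of Theorem 1

**Step 1: reduction to large times.** Write $q_t^T$ and $r_t^T$ for the polynomials of Lemma 6 at horizon $T$. By a diagonal argument there is a sequence of horizons along which $q_t^T\to q_t$ and $r_t^T\to r_t$ for every $t$. From now on $q_t$ and $r_t$ denote these limits. They satisfy
$$\|q_t\|\le c,\qquad\sum_t\|r_t\|\le c,\qquad q_t-Pq_{t+1}-r_t\in\mathcal D.\tag{2}$$

Fix a starting point $x_0\in X_0$. For a bounded Borel function $g$ on $X$, put $m_t(g)=\mathbb E[g(x(t));\,\tau>t]$. The measure $m_t$ is carried by $X_s$, and
$$m_t(Pg)=m_{t+1}(g)+\mathbb E[g(x(t+1));\,\tau=t+1].\tag{3}$$
By (3) and Lemma 5,
$$\mathbb P\{\tau\le t\}+m_t(C_t)\le PC_1(x_0)\le\gamma\qquad(1\le t\le T).$$
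Since $C_t\ge q_t^T$ on $X_s$, the same holds with $q_t$ in place of $C_t$. By (3), Lemma 4 and $v\le1$, we also have $v(x_0)\le\mathbb P\{\tau\le t\}+m_t(v)$. Hence
$$v(x_0)\le\gamma+m_t(v-q_t)\qquad\text{for all }t\ge1.\tag{4}$$

**Step 2: the sequence $q_t$ is asymptotically almost periodic.** Define a seminorm on polynomials by
$$|g|_*=\limsup_{t\to\infty}|m_t(g)|\le\|g\|.$$
The last term of (3) tends to zero, so $|Pg|_*=|g|_*$.

The seminorm vanishes on $\mathcal D$. Indeed, if $\Delta U\pm e\in\mathcal M$, then (3) gives
$$\sum_t|m_t(e)|\le\sum_tm_t(\Delta U)\le3\|U\|.$$

With (2), these two facts give
$$\Big|\,|q_i-q_t|_*-|q_{i+1}-q_{t+1}|_*\Big|\le\|r_i\|+\|r_t\|.$$
So the limit $\varrho(j)=\lim_{t\to\infty}|q_{t+j}-q_t|_*$ exists for every $j\in\mathbb Z$. Writing $\beta_t=\sum_{i\ge t}\|r_i\|$, which tends to zero, we have
$$|q_i-q_t|_*\le\varrho(i-t)+\beta_i+\beta_t.\tag{5}$$

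The function $\varrho(i-j)$ is a translation-invariant pseudometric on $\mathbb Z$. It is totally bounded. Indeed, let $j_1,\dots,j_m$ have pairwise distances greater than $\eta$. For large $t$, the polynomials $q_{t+j_1},\dots,q_{t+j_m}$ are then $\eta$-separated in the ball of radius $c$ in $\mathcal V$. This bounds $m$ in terms of $\eta$.

Identifying points at distance zero and completing, we obtain a compact metric abelian group $G$. Write $[j]$ for the image of $j$ in $G$. Let $\nu$ be the Haar probability measure, and put $\theta\xi=\xi+[1]$.

**Step 3: averaging over near-periods.** Fix $\delta>0$. Choose a continuous $\kappa\ge0$ on $G$ that vanishes outside the $\delta$-ball about $0$ and has $\int\kappa\,d\nu=1$. For a sequence $g=(g_i)$ of polynomials and a window length $L$, put
$$A_\xi[g]=\frac1L\sum_{i=1}^L\kappa([i]-\xi)\,g_i .$$
Below, $o(1)$ denotes a term whose norm tends to zero as $L\to\infty$, uniformly in $\xi$.

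Since $[1]$ generates a dense subgroup, the rotation $\theta$ is uniquely ergodic. Thus $A_\xi[1]=1+o(1)$. Shifting the summation index gives
$$A_\xi[g]-PA_{\theta\xi}[g]=\frac1L\Big(\sum_{i=1}^{L-1}\kappa([i]-\xi)(g_i-Pg_{i+1})+\kappa([L]-\xi)\,g_L-\kappa(-\xi)\,Pg_1\Big).\tag{6}$$

The maps $\xi\mapsto A_\xi[q]$ are bounded and equicontinuous. By the Arzelà–Ascoli theorem we may restrict $L$ to a subsequence along which they converge uniformly to a continuous map $\xi\mapsto a_\xi$. By (2) and (6),
$$a_\xi-Pa_{\theta\xi}\in\mathcal D.\tag{7}$$

For each $L$, choose a horizon $T>L$ with $\|q_i^T-q_i\|\le1/L$ for all $i\le L$. Let $C_i$, $h_i$ and $d_i$ belong to this horizon, and put
$$F_\xi=a_\xi+A_\xi[h].$$
Then $F_\xi=A_\xi[C]+o(1)$. In particular, $F_\xi\ge1_{X_u}-o(1)$ on $X$.

Now apply (6) to the sequence $C$. By Lemma 6, the terms $r_i^T$, $q_L^T$ and $PC_1$ together contribute $O(1/L)$. Therefore $F_\xi-PF_{\theta\xi}=b_\xi+e_\xi$, where $e_\xi=o(1)$ and
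$$b_\xi=\frac1L\Big(\sum_{i=1}^{L-1}\kappa([i]-\xi)\,d_i+\kappa([L]-\xi)\,h_L\Big)\in\mathcal M\cap\mathcal D .$$
By (7) and Lemma 6, $F_\xi-PF_{\theta\xi}$ lies in $\mathcal D$. So the small error $e_\xi$ also lies in $\mathcal D$, which allows us to absorb it.

To do so, take a basis of $\mathcal D$ and add up the polynomials $U$ attached to its elements in the definition of $\mathcal D$. After adding a constant and scaling, we obtain a polynomial $U$, independent of $L$, with $0\le U\le\delta$ on $X$ and $\Delta U+e\in\mathcal M$ for all sufficiently small $e\in\mathcal D$.

Fix $L$ so large that this applies to every $e_\xi$, and that $F_\xi\ge1_{X_u}-\delta$. The family $F_\xi+U+\delta$ then satisfies the hypotheses of Lemma 3. Hence
$$v\le F_\xi+2\delta\quad\text{on }X,\qquad\text{for every }\xi\in G.\tag{8}$$

**Step 4: conclusion.** Since $A_\xi[h]\in\mathcal D$, we have $|F_{[t]}-q_t|_*=|a_{[t]}-q_t|_*$. The polynomial $a_{[t]}-q_t$ is a limit of the averages
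$$\frac1{L'}\sum_{i=1}^{L'}\kappa([i-t])\,(q_i-q_t),\qquad L'\to\infty .$$
Only indices with $\varrho(i-t)\le\delta$ contribute. By (5), and because $\beta_i\to0$,
$$|F_{[t]}-q_t|_*\le\delta+\beta_t .$$

The sequence $F_{[t]}-q_t$ is bounded in $\mathcal V$. Along a subsequence it converges to some $g$, and $|g|_*\le\delta$. Along the same subsequence,
$$\limsup m_t(F_{[t]}-q_t)\le|g|_*\le\delta .$$
Together with (4) and (8), this gives $v(x_0)\le\gamma+3\delta$. Since $\delta$ and $x_0$ were arbitrary, $v\le\gamma$ on $X_0$.

Each point of $X_0$ therefore has a neighborhood on which some barrier is below $\gamma+\varepsilon/3$. By compactness and Lemma 3, one barrier is below $\gamma+2\varepsilon/3$ on all of $X_0$. Adding $\varepsilon/3$ to it gives $W$. ∎

## 4. Synthesizing Certificates

### 4.1. SOS Programs for Linear Rules

Let $X$, $X_0$ and $X_u$ be described by $\mathbf g\ge0$, $\mathbf g_0\ge0$ and $\mathbf g_u\ge0$. The classical SOS program with bound $\gamma$ asks for a polynomial $W$ with
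$$W\in\mathcal Q(\mathbf g),\qquad\gamma-W\in\mathcal Q(\mathbf g_0),\qquad W-1\in\mathcal Q(\mathbf g_u),\qquad\Delta W\in\mathcal Q(\mathbf g).\tag{9}$$
The three programs in [1, Section 4] encode IBCs, $k$-IBCs v1 and $k$-IBCs v2 in the same way. They place every transition inequality in $\mathcal Q(\mathbf g)$.

**Corollary 1 (SOS proofs are preserved).** Let Assumption 1 hold, let $X$ be forward invariant, and let the three modules be Archimedean. Suppose that one of the programs of [1] is feasible with failure bound $\gamma<1$, for any degree and any hyperparameters. Then for every $\varepsilon>0$, program (9) is feasible at some degree with bound $\gamma+\varepsilon$.

*Proof.* Take $\Omega=Y=X$ and $\mathcal M=\mathcal Q(\mathbf g)$. Replace each $B_i$ by $B_i+\eta^{i+1}$, with $\eta>0$ small.

There are two kinds of transition inequalities. Those that compare $B_i$ with its own expectation do not change. The others have the form $\alpha B_i-P^mB_j\in\mathcal M$ with $j>i$ and $\alpha>0$, and they gain a nonnegative constant. The bound on $B_0$ over $X_0$ grows by $\eta$, so the failure bound grows by $O(\eta)$.

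All $P^jB_i$ are now strictly positive on $X$, so the certificate is verified in $\mathcal M$. Lemma 1 and Theorem 1 give $W$ with $\Delta W\in\mathcal Q(\mathbf g)$. The other three inequalities hold strictly, so Putinar's theorem applies to them. ∎

### 4.2. A Convex Rule That Cannot Be Eliminated

Under Assumption 1, a rule can prove more with polynomials only by leaving the class of sound linear rules. We show that it need not give up convexity. The construction is modeled on Łojasiewicz's argument that gradient trajectories have finite length [16].

**Definition 5 (LMI barrier certificate).** Functions $B,V,R$ form an LMI barrier certificate with constants $\gamma_0,\gamma_1\ge0$ if:

- $B\ge0$ and $V\ge0$ on $X$;
- $B\le\gamma_0$ and $V\le\gamma_1^2$ on $X_0$;
- $B\ge1$ on $X_u$;
- on $X_s$,
$$PB\le B+R,\qquad\begin{pmatrix}V&R\\R&\Delta V\end{pmatrix}\succeq0,\qquad\begin{pmatrix}1&V\\V&\Delta V\end{pmatrix}\succeq0 .$$

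For fixed constants, these conditions are jointly convex in $(B,V,R)$ and can be imposed by matrix SOS constraints. The choice $V=R=0$ gives the classical rule.

**Theorem 2 (LMI barrier certificates imply safety).** Under Assumption 1, an LMI barrier certificate gives the failure bound $\gamma_0+2\gamma_1$.

*Proof.* It suffices to show that $\Delta(B+2\sqrt V)\ge0$ on $X_s$. Where $V=0$, the matrix inequalities force $R=0$ and $PV=0$, and the claim follows. Where $V>0$, they give
$$R^2\le V\Delta V\le(\Delta V)^2/V .$$
By Jensen's inequality and concavity of the square root,
$$2\sqrt V-2P\sqrt V\ \ge\ 2\sqrt V-2\sqrt{V-\Delta V}\ \ge\ \frac{\Delta V}{\sqrt V}\ \ge\ R\ \ge\ PB-B.\qquad∎$$

Consider the system with state $(u,y)\in\mathbb R^2\times\mathbb R$ and dynamics
$$u'=(1-w|u|^2)\,u,\qquad y'=y+w\,y(1-y)\,u_1^3,\tag{10}$$
where $w$ is uniform on $[0,1]$. The set $X=\{|u|\le1,\ 0\le y\le1\}$ is forward invariant. For $0<\eta<1/4$, let
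$$X_0=X\cap\{|u|\le\eta,\ y\le\eta\},\qquad X_u=X\cap\{y\ge1/2\}.$$
Assumption 1 holds.

**Theorem 3 (Convex rules are strictly stronger).** System (10) has an LMI barrier certificate of degree five with failure bound $4\eta$. Every sound linear rule for which it has a polynomial certificate, of any degree, has bound $\gamma\ge1$.

*Proof.* Take
$$B=2y,\qquad V=|u|^2/2,\qquad R=PB-B=y(1-y)u_1^3,$$
with $\gamma_0=2\eta$ and $\gamma_1=\eta$. Writing $r=|u|$, we have $\Delta V=r^4/2-r^6/6\ge r^4/3$. Hence $V^2=r^4/4\le\Delta V$ and $R^2\le r^6/16\le V\Delta V$. This proves the first statement.

Now let $W$ be a polynomial with $\Delta W\ge0$ on $X_s$ and $W\ge1$ on $X_u$. For fixed $0<y<1/2$,
$$PW-W=\tfrac12\Big[y(1-y)\,u_1^3\,\partial_yW(0,y)-|u|^2\,u\cdot\nabla_uW(0,y)\Big]+O(|u|^4).$$
The bracket is a nonpositive cubic form in $u$, so it vanishes identically. The coefficient of $u_1u_2^2$ gives $\partial_{u_1}W(0,y)=0$. The coefficient of $u_1^3$ then gives $\partial_yW(0,y)=0$.

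Thus $W(0,0)=W(0,1/2)\ge1$, although $(0,0)\in X_0$. Theorem 1 now gives the second statement. ∎

## 5. Case Studies

### 5.1. The Cost of Elimination

Let $X=[0,1]$ and $x'=wx$, where $w=0$ with probability $9/10$ and $w$ is otherwise uniform on $[0,1]$. For $0<\eta<1/2$, let
$$X_u=[1/2,\,1-\eta],\qquad X_0=[1-\eta/10,\,1].$$
The affine functions
$$B_0=\frac1{10}+\frac{1-x}{\eta},\qquad B_1=2x$$
form an IBC with $\alpha_0=1$ and $\gamma_0=1/5$, because $PB_1=x/10$. Its failure bound is $2/5$.

By Theorem 1 there is a classical polynomial certificate with bound $1/2$. Let $W$ be any such certificate, of degree $d$. Then
$$\tfrac12\ge W(1)\ge PW(1)\ge\tfrac1{10}\int_0^1W .$$
So the polynomial $\int_0^xW-5/2$ is bounded in absolute value by $5/2$ on $[0,1]$. Markov's inequality on $[0,1]$ states that $\|g'\|\le2(\deg g)^2\|g\|$. Applying it twice gives $\|W'\|\le10(d+1)^4$. Since $W(1-\eta)-W(1)\ge1/2$,
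$$d+1\ge(20\eta)^{-1/4}.$$
For $\eta=2^{-m}$, the data and the IBC take $O(m)$ bits, while the classical certificate needs degree $2^{\Omega(m)}$. The savings in degree that motivate [1] can therefore be exponential.

### 5.2. A Stable Linear System

Let $x'=x/2+w$, with $w$ uniform on $[-1,1]$. Take $X=[-4,4]$, $X_0=[-1,1]$ and $X_u=[3,4]$. The interval $[-2,2]$ is invariant, so the system never fails.

The stationary law has infinite support inside $[-2,2]$, and $\Delta W$ integrates to zero against it. A classical polynomial certificate thus satisfies $PW=W$ identically. Comparing leading coefficients shows that $W$ is constant, so its bound is at least one.

This obstruction for a single polynomial is elementary. Theorem 1 extends it to every sound linear rule. No number of polynomials, induction depth or degree gives a positive safety probability for this system.

### 5.3. The Role of the Assumptions

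*Interior of $X_0$.* Let $x'=2x-x^2$ on $X=[0,1]$, with $X_0=\{0\}$ and $X_u=[1/2,1]$. Consider the rule
$$B\ge0,\qquad B\le0\ \text{on }X_0,\qquad B\ge1\ \text{on }X_u,\qquad PB\le2B\ \text{on }X_s .$$
It is sound with $\gamma=0$, and $B=2x$ is a certificate. However, every $x>0$ reaches $X_u$. So every continuous classical certificate has $W(0)\ge1$.

*Compactness of $X$.* Let $x'=wx$ on $X=[0,\infty)$, where $w=100$ with probability $1/2000$ and $w=0$ otherwise. Take $X_0=[1,1.1]$ and $X_u=\{1/2\}$. The functions
$$B_0=x/10+4(x-1)^2,\qquad B_1=2x$$
form an IBC with $\alpha_0=1$ and failure bound $0.3$. Since $\mathbb E[w^d]>1$ for $d\ge2$, a classical polynomial certificate must be affine. Being nonnegative, it is nondecreasing, and so it is at least one on $X_0$.

## 6. Conclusion

Under Assumption 1, one classical polynomial barrier certificate matches, up to an arbitrarily small error, every polynomial certificate for a linear rule that is sound for stopped processes. In this setting, $k$-induction, interpolation and their combinations can lower the degree exponentially, but they cannot improve the limiting safety bound. Matrix inequalities can improve it while keeping the search convex.

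Three questions remain open. Our proof gives no explicit upper bound on the degree of the resulting certificate. It does not cover non-monotone rules that are valid only for unstopped processes. Finally, we do not know whether some semidefinite rule is universal among convex rules, as the classical rule is among linear ones.
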